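\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Degree bounds for solutions to variational problems with semialgebraic state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We study Lagrange problems with dynamics $\dot x=u$, a moving semialgebraic state constraint, and a semialgebraic Lagrangian which is convex in $u$ and lies between two superlinear functions of $|u|$. Neither continuity in $(t,x)$ nor a constraint qualification is assumed. We bound the optimal control in terms of the distance to a finite set of instants, the size of the trajectory, the growth of the Lagrangian, the dimension, and the number and degrees of the defining polynomials. The coefficients of the polynomials do not enter. For the cost $\int|u|^2dt$ we also prove that a bounded optimal control is uniformly approximated by step functions, with a bound of the same kind for the number of steps. This applies to the tangent of a shortest path in any semialgebraic set.
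\end{abstract}

\section{Introduction}

Solutions to autonomous coercive problems of the calculus of variations are Lipschitzian \cite{CV}, even for discontinuous Lagrangians \cite{AAB,DF}. The reason is that a trajectory can be run at a different speed, an idea which goes back to Tonelli and Gamkrelidze (see \cite{G,ST,Ce}). Oliveira and Smirnov \cite{OS} used it to obtain explicit bounds for optimal controls. Their bounds involve the derivatives of the data. Bettiol and Mariconda \cite{BeM} gave uniform bounds for discontinuous problems with state constraints, but they keep a Lipschitz-type condition in time, and their constraints do not move. When the dependence on time is not controlled, the optimal control can be unbounded for a polynomial Lagrangian \cite{BM}, and unbounded on every interval for a continuous one \cite{Gr}. The classical regularity theorems for state constrained problems \cite{H,GV} need smooth constraints and a constraint qualification.

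Here we show that for semialgebraic data all these regularity assumptions can be replaced by a bound for the degree. Consider the problem
\begin{eqnarray}
&& \int_0^1 L(t,x(t),u(t))dt \rightarrow\inf,\nonumber\\
&& \dot{x}(t)=u(t),\;\;\; (t,x(t))\in C,\label{1}\\
&& x(0)=x_0,\;\;\; x(1)=x_1, \nonumber
\end{eqnarray}
where $C\subset\R\times\R^n$ and $L$ are described by at most $d$ polynomials of degree at most $d$, and $L$ is convex in $u$ and lies between two superlinear functions of $|u|$. The set $C$ may have cusps, arbitrarily thin passages and pieces of different dimensions. The function $L$ may be discontinuous in $(t,x)$. For $L=|u|^2$ our results are the following, with $K=d^{c(n)}$.
\begin{enumerate}
\item There is a set $\Sigma$ of at most $K$ instants such that every solution satisfies the inequality of Bernstein type
$$
|\hat u(t)|\leq \frac{K\max|\hat x|}{\dist(t,\Sigma)}.
$$
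\item On an interval where $|\hat u|\leq V$, the control differs by at most $\varepsilon V$ from a step function with at most $(2/\varepsilon)^K$ steps, $0<\varepsilon\leq 1$.
\end{enumerate}
The first inequality is well known for algebraic functions of bounded degree, but optimal trajectories are in general transcendental. We prove a version of it for the whole class of Lagrangians described above. The second assertion is proved for $L=|u|^2$ only.

Algebraic structure was used in regularity theory by Clarke and Vinter \cite{CV2}, who showed that for scalar unconstrained problems with a polynomial Lagrangian the singular set is at most countable. Daniilidis and Drusvyatskiy \cite{DD} bounded the length of trajectories of a sweeping process with a semialgebraic moving set. Bernig and Lytchak \cite{BL} proved that a shortest path in a closed subanalytic set has one-sided derivatives. For semialgebraic sets our second assertion gives one-sided continuity of the tangent, and bounds the number of its oscillations by the degree. We know of no earlier published bounds for optimal controls that are independent of the coefficients in this way.

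The proofs use Gamkrelidze's change of time, carried out along the flow of a Lipschitzian vector field which preserves $C$ and almost preserves the epigraph of $L(t,x,\cdot)$. This takes the place of the Lipschitz continuity of the velocity sets in \cite{OS}; for other uses of transformations in regularity theory see \cite{T}. Lipschitzian vector fields tangent to singular sets are due to Mostowski and Parusi\'nski \cite{Mo,Pa}. We need uniform constants and construct the field differently. The finiteness principle of Fefferman and Shvartsman \cite{FS} reduces its existence to a condition on $2^n$ points. We check this condition by differentiating a semialgebraic curve of counterexamples, in the spirit of Kurdyka's proof of the gradient inequality \cite{Ku}. The last step in the proof of the second assertion is a count of bad scales, as in \cite{CN}.

Throughout, $|\cdot|$ is the Euclidean norm and $B_n$ is the closed unit ball of $\R^n$. A set has {\em complexity at most $d$}, $d\geq 2$, if it is a Boolean combination of at most $d$ sets $\{P>0\}$, where the $P$ are real polynomials of degree at most $d$. The complexity of a map is that of its graph. The letter $K$ stands for a number $d^c$ with $c$ depending only on $n$. It may increase from one occurrence to the next, while $K_0,K_1,\dots$ are fixed numbers of this form. We do not compute the exponent $c$. For a finite nonempty set $S\subset(0,\infty)$ we put
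$$
\omega_S(\tau)=\min_{s\in S}|\log(\tau/s)|,\;\;\;\tau>0.
$$

\section{Main results}

Let $C\subset\R\times\R^n$ be nonempty and let $L:C\times\R^n\rightarrow\R$. The following conditions are assumed everywhere.

\vspace{3mm}

\noindent (C1) We have $\theta(|u|)\leq L(t,x,u)\leq\Lambda(|u|)$. Here $\theta$ is convex and strictly increasing, $\theta(0)=0$, $\theta(r)/r\rightarrow\infty$ as $r\rightarrow\infty$, and $\Lambda$ is finite and nondecreasing.

\vspace{3mm}

\noindent (C2) The function $L(t,x,\cdot)$ is convex for every $(t,x)\in C$.

\vspace{3mm}

\noindent (C3) The set $C$ and the function $L$ have complexity at most $d$.

\vspace{3mm}

An absolutely continuous arc on a compact interval $I$ is {\em admissible} if its graph lies in $C$. It is a {\em minimizer on $I$} if its cost $\int_ILdt$ is finite and minimal among the admissible arcs with the same end-points. Solutions to problems with free end-points or terminal costs are minimizers in this sense, and so are restrictions of minimizers. A minimizer is denoted by $\hat x(\cdot)$ and its derivative by $\hat u(\cdot)$.

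\subsection*{General growth}

\begin{theorem}
\label{th1}
There exists a set $\Sigma\subset\R$ of at most $K$ points, depending only on $C$ and $L$, with the following property. Let $\hat x(\cdot)$ be a minimizer on an interval $I$ of length $h$, $0<h\leq\dist(I,\Sigma)$, and let $|\hat x|\leq R$ on $I$, where $R>0$. Set $M=\theta^{-1}(\Lambda(KR/h))$. Then almost everywhere on $I$
$$
|\hat u(t)|\leq\max\left\{r\geq 0\;\Big|\;\theta(r)\leq \frac{10\Lambda(6M)}{M}\,r\right\}.
$$
\end{theorem}

\subsection*{Power growth}

\begin{theorem}
\label{th2}
Suppose that $|u|^p\leq L(t,x,u)\leq A(|u|^p+r_0^p)$ with $p>1$, $A\geq1$ and $r_0\geq 0$. There exists a set $\Sigma\supset\{0,1\}$ of at most $K$ points such that every minimizer on $[0,1]$ satisfies almost everywhere
\begin{equation}
\label{bern}
|\hat u(t)|\leq (10\cdot 7^pA)^{\frac{1}{p-1}}A^{\frac1p}\left(r_0+\frac{K}{\delta(t)}\max_{|s-t|\leq\delta(t)}|\hat x(s)|\right),\;\;\;\delta(t)=\dist(t,\Sigma).
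\end{equation}
Moreover, for every $t_0\in[0,1]$ we have $|\hat u(t)|=o(|t-t_0|^{-1/p})$ as $t\rightarrow t_0$ outside a null set.
\end{theorem}

The exponent $1/p$ is sharp: take for $C$ the graph of $t^\alpha$ with rational $\alpha>1-1/p$.

\subsection*{Quadratic cost}

\begin{theorem}
\label{th3}
Let $L=|u|^2$, and let $\hat x(\cdot)$ be a minimizer on $I$ with $|\hat u|\leq V$ almost everywhere. Then, after a change on a null set, $\hat u(\cdot)$ has one-sided limits at every point. For every $\varepsilon\in(0,1]$ there exists a step function $w(\cdot)$ with at most $(2/\varepsilon)^K$ steps such that $|\hat u-w|\leq\varepsilon V$ almost everywhere on $I$.
\end{theorem}

Theorem \ref{th1} supplies $V$ on every compact interval disjoint from $\Sigma$. A shortest path in a set $X$, parametrized by length, is a minimizer for $C=\R\times X$ and $L=|u|^2$, by the Cauchy--Schwarz inequality. This gives the following corollary.

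\begin{corollary}
Let $X\subset\R^n$ have complexity at most $d$, and let $\varepsilon\in(0,1]$. Every shortest path in $X$ can be divided into at most $(2/\varepsilon)^K$ arcs, on each of which the unit tangent is almost everywhere within $\varepsilon$ of a constant vector.
\end{corollary}

We do not know whether the control in Theorem \ref{th3} always has bounded variation.

\subsection*{On the hypotheses}

The graph of any continuous function is the zero set of a $C^\infty$ function. Hence smoothness of the functions defining $C$ cannot replace (C3).

Systems $\dot x=g(t,x)u$ reduce to (\ref{1}) if $g$ is semialgebraic and both $g$ and a right inverse of $g$ have norm at most $c_g$. Indeed, the function $\min\{L(t,x,u)\mid g(t,x)u=v\}$ is semialgebraic, convex in $v$, and lies between $\theta(|v|/c_g)$ and $\Lambda(c_g|v|)$. An optimal control attains this minimum almost everywhere, so that $\theta(|\hat u|)\leq\Lambda(c_g|\dot{\hat x}|)$.

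Theorems \ref{th1} and \ref{th2} do not extend to general controllable systems, even linear ones. Let $z,w\in\mathbb{C}$, $y\in\R$, and consider on $[0,1]$
$$
\dot z=w,\;\;\dot w=u_1,\;\;\dot y=u_2,\;\;\;\;\; tw=(2+i)z,\;\; y^5=({\rm Re}\,z)^3,\;\;\;\;\; z(1)=1.
$$
The only admissible trajectory has $z=t^{2+i}$. Its control is square integrable, and it is unbounded near each of the infinitely many zeros of $\cos\log t$.

\section{Background notes}

We need the following standard facts about semialgebraic sets (see \cite[Chapters 5, 11, 14, 16]{BPR} and \cite[Chapter 4]{YC}). In each of them the exponent $c$ depends only on the number of variables and, in the first one, on the formula.

\begin{proposition}
\label{pr1}
\begin{enumerate}
\item A set defined by a fixed first-order formula from real constants and sets of complexity at most $d$ has complexity at most $d^c$.
\item If $A\subset\R^k\times\R^l$ has complexity at most $d$, then its projection onto $\R^k$ has a section $z\mapsto (z,q(z))\in A$ of complexity at most $d^c$.
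\item If $F:A\rightarrow\R$ has complexity at most $d$, then $\R^k\times\R^l$ has a cylindrical decomposition into at most $d^c$ cells of class $C^1$ and complexity at most $d^c$, such that $A$ is a union of cells and $F$ is $C^1$ on each of them. The projections of the cells form a decomposition of $\R^k$ of the same kind.
\item If $A\subset RB_k$ has complexity at most $d$, then any two points of a connected component of $A$ can be joined in $A$ by a path of length at most $d^cR$.
\end{enumerate}
\end{proposition}

The next proposition is the finiteness principle \cite[Theorem 1.1]{FS}.

\begin{proposition}
\label{pr2}
Let $G$ be a set-valued map from a metric space to $\R^n$ with nonempty convex compact values. Suppose that the restriction of $G$ to any set of at most $2^n$ points has a selection with Lipschitz constant $\lambda$. Then $G$ has a selection with Lipschitz constant $\gamma\lambda$, where $\gamma$ depends only on $n$.
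\end{proposition}

We may assume that $\gamma\geq 4$. The following estimates for algebraic functions are of a known type (cf. \cite{RY}). We prove them in the form we need.

\begin{proposition}
\label{pr3}
There is an absolute constant $c_1$ such that the following holds for every function $f:U\rightarrow\R$, $U\subset\R$, of complexity at most $d$.
\begin{enumerate}
\item There is a nonempty set $S$ of at most $d^{c_1}$ points such that $U\setminus S$ is open, $f$ is analytic on it, and $|f'(\tau)|\leq c_1d\,|f(\tau)|/\dist(\tau,S)$ there.
\item If $U\subset(0,\infty)$ and $|f|\leq1$, there is a nonempty set $S\subset(0,\infty)$ of at most $d^{c_1}$ points such that $\tau|f'(\tau)|\leq c_1e^{-\omega_S(\tau)/d}$ whenever $\tau\in U$ and $\omega_S(\tau)\geq 8d$.
\end{enumerate}
\end{proposition}

{\em Proof}. After removal of polynomially many points, $U$ is a union of open intervals on each of which $f$ is either constant or a nonconstant analytic solution of an irreducible equation $P(\tau,f)=0$ of degree at most $d$. Only the second case matters. Let $\Xi\subset\mathbb{C}$ consist of the point $1$, the removed points, the ends of the intervals, and, for each $P$, the roots of $P(\cdot,0)$, of $P(\cdot,\pm2)$, and of the leading coefficient and the discriminant of $P$ with respect to its second variable. The function $f$ can be continued analytically along all paths avoiding $\Xi$, and its continuations omit the values $0$ and $\pm2$.

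1. Put $S={\rm Re}\,\Xi$. In the disc of radius $\delta=\dist(\tau,S)$ about $\tau$, the function $f$ has no zeros and takes each value at most $d$ times. Hence the image of $\log f$ contains no closed vertical segment of length $2\pi d$. By Bloch's theorem this image contains a disc whose radius is an absolute multiple of $\delta|f'(\tau)/f(\tau)|$. This proves the first assertion.

2. Put $S=\{|\zeta|\mid \zeta\in\Xi,\;\zeta\neq0\}$ and $\omega=\omega_S(\tau)$. The function $g(w)=f(\tau e^w)$ extends to the strip $|{\rm Re}\,w|<\omega$. It omits $\pm2$, satisfies $|g|\leq1$ on the real axis, and has a period $2\pi ij$ with $1\leq j\leq d$. Apply Schottky's theorem to discs of radius $2\pi d$ with real centres. By periodicity we get $|g|\leq c_2$ for $|{\rm Re}\,w|\leq\omega-7d$, with an absolute constant $c_2$. Therefore $g(w)=\sum_{k\in\mathbb{Z}}a_ke^{kw/j}$ with $|a_k|\leq c_2e^{-|k|(\omega-7d)/d}$. For $\omega\geq8d$ this gives $\tau|f'(\tau)|=|g'(0)|\leq c_1e^{-\omega/d}$. $\qed$

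\section{Auxiliary propositions}

Let $\lambda,m,R>0$, and let $I$ be a compact interval. A map $v:I\times RB_n\rightarrow\R^n$ is called a {\em $(\lambda,m)$-frame} if it has the following two properties.

\vspace{3mm}

\noindent (F1) $|v|\leq m$ and $|v(t,x)-v(t',x')|\leq\lambda(|x-x'|+m|t-t'|)$.

\vspace{3mm}

\noindent (F2) Let $(t,x)\in C$ and $(t',x')$ be joined by a solution of $\dot x=v(t,x)$ lying in the interior of $RB_n$. Then $(t',x')\in C$, and for every $u$ there exists $u'$ such that
$$
|u'-u|\leq\lambda|t'-t||u|,\;\;\;\;L(t',x',u')\leq(1+\lambda|t'-t|)L(t,x,u).
$$

These properties persist if $\lambda$ or $m$ is increased. We denote by $X(t',t,x)$ the value at time $t'$ of the solution of $\dot x=v$ passing through $(t,x)$. The Gronwall inequality gives
\begin{equation}
\label{gron}
|X(t',t,x)-X(t',t,y)-(x-y)|\leq(e^{\lambda|t'-t|}-1)|x-y|.
\end{equation}

We first show that a frame yields a bound for the control. Condition (C3) is not needed for this. We write $\hat L(t)=L(t,\hat x(t),\hat u(t))$.

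\begin{lemma}
\label{lem1}
Let $\hat x(\cdot)$ be a minimizer on an interval $I$ of length $h$. Suppose that there is a $(\lambda,m)$-frame on $I\times RB_n$, with $\lambda h\leq1/10$ and $\max_I|\hat x|+mh<R$. Let $\bar u$ and $\bar L$ be the mean values of $|\hat u|$ and $\hat L$ over $I$, and let $M\geq\bar u+m$. Then
$$
\hat L(t)\leq\frac{19\Lambda(3M)+\bar L}{M}\,|\hat u(t)|
$$
for almost all $t\in I$ such that $|\hat u(t)|>2M$.
\end{lemma}

{\em Proof}. Let $E\subset\{|\hat u|>2M\}$ be a set of positive measure, so small that
$$
\varepsilon=\frac1M\int_E|\hat u|dt<\frac h{16}.
$$
The set $G=\{|\hat u|\leq2\bar u\}$ is disjoint from $E$ and has measure at least $h/2$. Put $a(t)=\varepsilon(|\hat u(t)|+m)/(hM)$, so that $\int_Ia\,dt\leq\varepsilon$. Define a function $\varphi$ vanishing at both ends of $I$ by
$$
\dot\varphi=|\hat u|/M\;\;\mbox{on }E,\;\;\;\;\;\dot\varphi=-\beta\;\;\mbox{on }G,\;\;\;\;\;\dot\varphi=a\;\;\mbox{elsewhere}.
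$$
This determines the constant $\beta$, and we have $0<\beta\leq4\varepsilon/h$ and $|\varphi|\leq2\varepsilon$. The function $\sigma(t)=t+\varphi(t)$ maps $I$ onto itself, and $\dot\sigma\geq3/4$. Set
$$
Y(t)=X(\sigma(t),t,\hat x(t)).
$$
By (F2), $Y\circ\sigma^{-1}$ is an admissible arc with the same end-points as $\hat x$. Its cost is $\int_I\Phi\,dt$, where
$$
\Phi=\dot\sigma L(\sigma,Y,\dot Y/\dot\sigma).
$$

Let us compute $\dot Y$. For almost all $t$ we have
$$
X(t,t+s,\hat x(t+s))=\hat x(t)+s(\hat u(t)-v(t,\hat x(t)))+o(s).
$$
Therefore (\ref{gron}) gives
$$
|\dot Y-\dot\sigma v(\sigma,Y)-(\hat u-v(t,\hat x))|\leq2\lambda|\varphi|(|\hat u|+m).
$$
By (F1), $|v(\sigma,Y)-v(t,\hat x)|\leq2\lambda m|\varphi|$. Let $u'$ be the vector which corresponds to $\hat u(t)$ by (F2). Since $\lambda|\varphi|\leq\varepsilon/(5h)$, we obtain
$$
\dot Y=u'+\dot\varphi\,v(\sigma,Y)+w,\;\;\;\;|w|\leq5\lambda|\varphi|(|\hat u|+m)\leq Ma,
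$$
$$
|u'|\leq\frac{81}{80}|\hat u|,\;\;\;\;L(\sigma,Y,u')\leq\left(1+\frac\varepsilon h\right)\hat L.
$$

By (C2) the function $(s,\xi)\mapsto sL(\sigma,Y,\xi/s)$, $s>0$, is subadditive. It does not exceed $s\Lambda(3M)$ if $|\xi|\leq3Ms$. We use this to estimate $\Phi$ on each of the three sets.

On $E$ we have $|\dot Y|\leq3|\hat u|\leq3M\dot\sigma$. Hence $\Phi\leq\dot\sigma\Lambda(3M)\leq2\Lambda(3M)|\hat u|/M$.

Outside $E\cup G$ we have $(\dot\sigma,\dot Y)=(1,u')+(a,av+w)$ and $|av+w|\leq2Ma$. Hence $\Phi\leq(1+\varepsilon/h)\hat L+a\Lambda(3M)$.

On $G$ put $\alpha=16\varepsilon/h<1$ and write
$$
(\dot\sigma,\dot Y)=(1-\alpha)(1,u')+(\alpha-\beta,\;\alpha u'-\beta v+w).
$$
Here $\alpha-\beta\geq12\varepsilon/h$ and $|\alpha u'-\beta v+w|\leq(35\bar u+5m)\varepsilon/h\leq3M(\alpha-\beta)$. Since $L\geq0$, we get $\Phi\leq(1+\varepsilon/h)\hat L+16\varepsilon\Lambda(3M)/h$.

Substituting these estimates into $\int_I\hat L\,dt\leq\int_I\Phi\,dt$, we obtain
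$$
\int_E\hat L\,dt\leq\varepsilon(19\Lambda(3M)+\bar L)=\frac{19\Lambda(3M)+\bar L}{M}\int_E|\hat u|dt.
$$
Since $E$ is an arbitrary small set, the lemma follows. $\qed$

\vspace{5mm}

Now we construct frames. For $z=(t,x)\in C$ and $q=(u,l,k)\in Q=\R^n\times(0,\infty)^2$ set
$$
F(z,q)=k|u|+\min_{u'\in\R^n}\big(\max\{L(z,u'),l\}+k|u'-u|\big).
$$
Then $F\geq k|u|+l$, with equality if $l\geq L(z,u)$. The difference is a weighted distance from $(u,l)$ to the epigraph of $L(z,\cdot)$. The function $F$ is $2k$-Lipschitzian in $u$ and $1$-Lipschitzian in $l$. It is nondecreasing in $k$, while $F/k$ is nonincreasing. Hence $\log F$ is locally Lipschitzian in $q$, uniformly in $z$, and wherever the derivatives exist
\begin{equation}
\label{Fq}
|u||F_u|+l|F_l|+k|F_k|\leq3F.
\end{equation}

Fix a decomposition of $\R^{1+n}\times\R^{n+2}$ for $F$ as in Proposition \ref{pr1}. We call the projections of its cells to $\R^{1+n}$ {\em strata}, and denote by $Z(z)$ the stratum containing $z$. The set $C$ is a union of strata. A pair $(z,q)\in C\times Q$ is {\em regular} if its cell is open in $Z(z)\times\R^{n+2}$. For such a pair the derivative $F_z(z,q)$ is a linear form on the tangent space $T_zZ(z)$. Consider the closed convex sets
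$$
G_\lambda(z)=\{v\in\R^n\mid(1,v)\in T_zZ(z),\;\;|F_z(z,q)(1,v)|\leq\lambda F(z,q)\mbox{ for all regular }(z,q)\}.
$$
For $z\notin C$ only the tangency is required. Put $N=2^n$. We say that {\em condition $P(\tau,\lambda,m,R)$} holds if for any points $z_i=(t_i,x_i)$, $i=1,\dots,N$, with $|t_i-\tau|\leq1/\lambda$ and $|x_i|\leq R$, there exist vectors $v_i$ such that
\begin{equation}
\label{P}
v_i\in G_\lambda(z_i),\;\;\;\;|v_i|\leq m,\;\;\;\;|v_i-v_j|\leq\lambda(|x_i-x_j|+m|t_i-t_j|).
\end{equation}
This condition persists if $\lambda$ or $m$ is increased. By Proposition \ref{pr1} it defines a set of complexity at most $K$.

\begin{lemma}
\label{lem2}
If $P(\tau,\lambda,m,R)$ holds, there is a $(\gamma\lambda,m)$-frame on $\{|t-\tau|\leq1/(\gamma\lambda)\}\times RB_n$.
\end{lemma}

{\em Proof}. Apply Proposition \ref{pr2} to the map $G_\lambda(z)\cap mB_n$ on $\{|t-\tau|\leq1/\lambda\}\times RB_n$ with the metric $|x-x'|+m|t-t'|$. We get a selection $v$ satisfying (F1).

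Let $z(t)=(t,x(t))$, $t\in J$, be an integral curve of $(1,v)$ in the interior of this set, where $J$ is an open interval. The field $(1,v)$ is tangent to the strata. By Peano's theorem on a stratum and by uniqueness, the set of instants at which $z(t)$ belongs to a given stratum is open. Hence the curve lies in one stratum.

Suppose that this stratum is contained in $C$, and put $\psi(t,q)=\log F(z(t),q)$. For each $t$, the points $q$ such that $(z(t),q)$ is regular are dense in $Q$, and $\psi(\cdot,q)$ is continuous at $t$ for these $q$. Since $\psi$ is locally Lipschitzian in $q$ uniformly in $t$, it is continuous on $J\times Q$. The curve and the cylindrical cells are of class $C^1$. So the points $(t,q)$ for which $(z(t),q)$ is not regular form a finite union of $C^1$ submanifolds of $J\times Q$, of dimension at most $\dim Q$. By Sard's theorem, for almost every $q$ the line $J\times\{q\}$ meets this union in an at most countable set. At the other points of the line we have $|\psi_t|\leq\lambda$. Thus $\psi(\cdot,q)$ is $\lambda$-Lipschitzian for almost all $q$ and, by continuity, for all $q$.

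Let $z=z(t)$ and $z'=z(t')$, where $s=|t'-t|\leq1/\lambda$. Take $u\neq0$, $l>L(z,u)$ and $k=l/|u|$. Then $F(z,q)=2l$, and so $F(z',q)\leq2le^{\lambda s}\leq2l+4\lambda sl$. By the definition of $F$ there exists $u'$ with
$$
|u'-u|\leq4\lambda s|u|,\;\;\;\;L(z',u')\leq(1+4\lambda s)l.
$$
The finite convex functions $L(z,\cdot)$ and $L(z',\cdot)$ are continuous. Hence we can let $l\downarrow L(z,u)$, and then include $u=0$ by passing to the limit. Since $\gamma\geq4$, (F2) follows. $\qed$

\vspace{5mm}

The next lemma shows that condition $P$ can fail only in a restricted way.

\begin{lemma}
\label{lem3}
For every $c$ there exists $c'$, depending only on $c$ and $n$, such that the following holds with $D=d^{c'}$. Let $U\subset\R$, and let $\lambda,m,R:U\rightarrow(0,\infty)$ have complexity at most $d^c$. Suppose that $P(\tau,\lambda(\tau),m(\tau),R(\tau))$ fails for all $\tau\in U$. Then there exist a nonempty set $S$ of at most $D$ points and maps $x_i:U\rightarrow\R^n$, $i=1,\dots,N$, of complexity at most $D$, such that $|x_i|\leq R$ and
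\begin{equation}
\label{fail}
m(\tau)<2\max_i|x_i'(\tau)|\leq\lambda(\tau)R(\tau)
\end{equation}
for all $\tau\in U$ with $\lambda(\tau)\dist(\tau,S)\geq D$.
\end{lemma}

{\em Proof}. For each $\tau\in U$ there are points $z_i$ for which (\ref{P}) is inconsistent. This is a system of closed convex constraints on a compact subset of $\R^{nN}$. By Helly's theorem there exist $q_1,\dots,q_{nN+1}\in Q$ such that it remains inconsistent when the inequalities involving $F$ are imposed only for the regular pairs among $(z_i,q_j)$. By Proposition \ref{pr1} we can choose $z_i(\tau)=(t_i(\tau),x_i(\tau))$ and $q_j(\tau)$ with complexity polynomial in $d$.

Apply the first part of Proposition \ref{pr3} to the components of the functions
$$
t_i-\tau,\;\;\;t_i-t_j,\;\;\;x_i,\;\;\;x_i-x_j,\;\;\;q_j,\;\;\;F(z_i,q_j),
$$
the last one being considered where $z_i\in C$. Let $S$ consist of the resulting exceptional points and of the instants at which some pair $(z_i,q_j)$ changes its cell. If $c'$ is large enough and $\lambda\dist(\tau,S)\geq D$, each listed function $f$ satisfies $|f'|\leq\lambda|f|/8$ at $\tau$. In particular,
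$$
|t_i'-1|\leq\frac\lambda8|t_i-\tau|\leq\frac18,\;\;\;\;\;\mu=2\max_i|x_i'|\leq\lambda R.
$$

Put $v_i=x_i'/t_i'$. The vector $(1,v_i)=z_i'/t_i'$ is tangent to the stratum of $z_i$. Moreover $|v_i|\leq\mu$ and
$$
|v_i-v_j|\leq\frac{|x_i'-x_j'|}{t_i'}+\frac{|x_j'||t_i'-t_j'|}{t_i't_j'}\leq\lambda(|x_i-x_j|+\mu|t_i-t_j|).
$$
If $(z_i,q_j)$ is regular, the chain rule and (\ref{Fq}) give
$$
t_i'\,|F_z(z_i,q_j)(1,v_i)|\leq\left|\frac d{d\tau}F(z_i,q_j)\right|+|F_q(z_i,q_j)q_j'|\leq\frac\lambda2F(z_i,q_j).
$$
If $\mu\leq m$, the vectors $v_i$ would solve the inconsistent system. Hence $m<\mu$. $\qed$

\vspace{5mm}

We apply this lemma in two ways. The first gives frames away from a finite set.

\begin{lemma}
\label{lem4}
There exist $K_0$ and a nonempty set $\Sigma$ of at most $K_0$ points such that for all $\tau\notin\Sigma$, $R>0$ and $\lambda\geq K_0/\dist(\tau,\Sigma)$ there is a $(\lambda,\lambda R)$-frame on $\{|t-\tau|\leq1/\lambda\}\times RB_n$.
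\end{lemma}

{\em Proof}. Let $\lambda^*(\tau)\in[0,\infty]$ be the infimum of the numbers $\lambda$ such that $P(\tau,\lambda,\lambda R,R)$ holds for all $R>0$. On $U=\{0<\lambda^*<\infty\}$ put $\lambda=\lambda^*/2$. By Proposition \ref{pr1}, choose $R(\tau)$ for which the condition fails, and put $m=\lambda R$. Now (\ref{fail}) is impossible. So Lemma \ref{lem3} gives $\lambda^*(\tau)\dist(\tau,S)<2D$ on $U$.

On $U_\infty=\{\lambda^*=\infty\}$ the same argument applies to every constant $\lambda$, with $D$ independent of this constant. It shows that the measure of $U_\infty$ is at most $2D^2/\lambda$. Hence the semialgebraic set $U_\infty$ is finite, and it has at most $K$ points.

Put $\Sigma=S\cup U_\infty$. Then $P(\tau,\lambda,\lambda R,R)$ holds whenever $\lambda\dist(\tau,\Sigma)\geq2D$. It remains to apply Lemma \ref{lem2}. $\qed$

\vspace{5mm}

The second application gives slow frames on all logarithmic scales except those near a finite set.

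\begin{lemma}
\label{lem5}
There exist $K_1\geq2$ and a nonempty set $S\subset(0,\infty)$ of at most $K_1$ points such that, whenever $\omega_S(\tau)\geq K_1$, there is a $(K_1/\tau,\;e^{-\omega_S(\tau)/K_1}/\tau)$-frame on $\{|t-\tau|\leq\tau/K_1\}\times2B_n$.
\end{lemma}

{\em Proof}. Let $\kappa>0$. For $\tau>0$ let $m^*(\tau)\in[0,\infty]$ be the infimum of the numbers $m$ such that $P(\tau,\kappa/\tau,m,2)$ holds. Apply Lemma \ref{lem3} on $U=\{m^*>0\}$ with
$$
\lambda=\kappa/\tau,\;\;\;\;m=\min\{m^*/2,\;1/\tau\},\;\;\;\;R=2.
$$
The number $\kappa$ enters these definitions only as a real constant, so $D$ does not depend on it. We take $\kappa=2D$.

Let $S$ consist of the positive points of the set given by Lemma \ref{lem3}, and of the sets given by the second part of Proposition \ref{pr3} for the components of $x_i/2$. If $\omega_S(\tau)\geq1$, the distance from $\tau$ to the former set is at least $\tau/2$, and (\ref{fail}) applies. Thus
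$$
\tau m(\tau)<Ke^{-\omega_S(\tau)/K}\;\;\;\mbox{ if }\tau\in U,\;\;\omega_S(\tau)\geq K.
$$
Let $K_1\geq4K^2$ and $\omega_S(\tau)\geq K_1$. Then $2Ke^{-\omega_S(\tau)/K}\leq e^{-\omega_S(\tau)/K_1}\leq1$. It follows that $\tau m^*(\tau)<e^{-\omega_S(\tau)/K_1}$, and this is also true for $\tau\notin U$. Taking in addition $K_1\geq\max\{\gamma\kappa,\#S\}$, we conclude by Lemma \ref{lem2}. $\qed$

\section{Proof of Theorem \ref{th1}}

Take $\Sigma$ from Lemma \ref{lem4}, and put $\lambda=K_0/h$ and $m=2\lambda R$. It suffices to prove the estimate on every interval $J=[t_0,t_1]\subset I$ of length $1/(10\lambda)$. There is a $(\lambda,m)$-frame on $J\times2RB_n$. Its flow moves points by at most $m(t_1-t_0)=R/5$.

We first bound the cost on $J$. By (F2) the continuous path $t\mapsto X(t_0,t,\hat x(t))$, $t\in J$, lies in the set
$$
\{x\mid(t_0,x)\in C,\;|x|\leq6R/5\}.
$$
By Proposition \ref{pr1} its end-points can be joined in this set by a path $\zeta(t)$, $t\in J$, of constant speed and of length at most $KR$. The arc $y(t)=X(t,t_0,\zeta(t))$ is admissible and coincides with $\hat x$ at $t_0$ and $t_1$. By (\ref{gron}),
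$$
|\dot y|\leq m+2|\dot\zeta|\leq KR/h.
$$
We use this $K$, increased if necessary so that $K\geq K_0$, in the definition of $M$. Since $\hat x$ is a minimizer, its mean cost over $J$ satisfies
$$
\bar L\leq\Lambda(KR/h)=\theta(M)\leq\Lambda(6M).
$$
Jensen's inequality gives $\bar u\leq M$. Since $\theta\leq\Lambda$, we also have $m\leq KR/h\leq M$.

Now apply Lemma \ref{lem1} with $2M$ in place of $M$. At almost all points where $|\hat u|>4M$ we get
$$
\theta(|\hat u|)\leq\hat L\leq\frac{10\Lambda(6M)}M|\hat u|.
$$
Where $|\hat u|\leq4M$, convexity gives $\theta(|\hat u|)\leq|\hat u|\,\theta(4M)/(4M)$, which is a stronger bound for $\theta(|\hat u|)$. $\qed$

\section{Proof of Theorem \ref{th2}}

Apply Theorem \ref{th1} with $\theta(r)=r^p$ and $\Lambda(r)=A(r^p+r_0^p)$. Then
$$
r_0\leq M\leq A^{1/p}(r_0+KR/h),\;\;\;\;\Lambda(6M)\leq7^pAM^p.
$$
Hence $|\hat u|\leq(10\cdot7^pA)^{1/(p-1)}M$ almost everywhere on $I$. Add $0$ and $1$ to $\Sigma$. Every $t\in[0,1]\setminus\Sigma$ lies in an interval $I$ with rational end-points and length between $\delta(t)/3$ and $\delta(t)/2$. Theorem \ref{th1} applies to this interval with $R=\max_I|\hat x|$, the case $R=0$ being trivial. There are only countably many such intervals, and (\ref{bern}) follows.

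Let $t_0\in[0,1]$. A translation does not change the complexity, so we may assume that $\hat x(t_0)=0$. Add $t_0$ to the set $\Sigma$ of the translated problem and repeat the argument. For $t$ close to $t_0$ we have $\delta(t)=|t-t_0|$. Since $\hat u\in L_p$, H\"older's inequality shows that the maximum in (\ref{bern}) is $o(|t-t_0|^{1-1/p})$. This proves the last assertion. $\qed$

\section{Proof of Theorem \ref{th3}}

Replacing $x$ by $x/V$, we may assume that $V=1$. The main step is to compare the control with the slope of a secant.

\begin{lemma}
\label{lem6}
Let $L=|u|^2$, and let $\hat x(\cdot)$ be a minimizer on $[0,T]$ with $\hat x(0)=0$ and $|\hat u|\leq1$. Put $\xi(s)=\hat x(s)/s$. There is a set $S\subset(0,\infty)$ of at most $K$ points, containing $T$, such that
\begin{equation}
\label{sec}
|\hat u(s)-\xi(s)|\leq Ke^{-\omega_S(s)/K}\;\;\;\mbox{ for almost all }s\in(0,T).
\end{equation}
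\end{lemma}

{\em Proof}. The graph of $\xi$ lies in the set
$$
\tilde C=\{(s,\xi)\mid s>0,\;|\xi|\leq1,\;(s,s\xi)\in C\},
$$
which has complexity at most $K$. Apply Lemma \ref{lem5} to $\tilde C$ and the Lagrangian $|u|^2$, and add $T$ to $S$. This can only decrease $\omega_S$, so the frames described there still exist. Fix $\tau\in(0,T)$ with $\omega=\omega_S(\tau)\geq2K_1$, and put
$$
\eta=e^{-\omega/(2K_1)},\;\;\;\;b=\xi(\tau).
$$
The difference between $\int|\dot x|^2ds$ and $\int|\dot x-b|^2ds$ depends only on the end-points. Hence $\hat x$ also minimizes the second integral. We first show that
\begin{equation}
\label{exc}
\int_0^\tau|\hat u-b|^2ds\leq K_2^2\eta^2\tau
\end{equation}
for some $K_2\geq1$.

Put $s_0=\eta^2\tau$ and $s_{j+1}=\min\{\tau,(1+1/K_1)s_j\}$; note that $s_1<\tau$. On $[s_0,\tau]$ we have $\omega_S\geq\omega/2\geq K_1$. On each interval $[s_j,s_{j+1}]$ take the frame given by Lemma \ref{lem5} at $s_j$. Solutions starting in $\tilde C$ stay in $\tilde C$, and so in the unit ball. Composing the flows, we get a continuous flow $X$ on the part of $\tilde C$ over $[s_0,\tau]$, with speed at most $2\eta/s$ at time $s$.

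The path $s\mapsto X(s_0,s,\xi(s))$ joins $\xi(s_0)$ to $X(s_0,\tau,b)$ in the section of $\tilde C$ at $s_0$. By Proposition \ref{pr1} these points can be joined in this section by a path $\zeta(s)$, $s\in[s_0,s_1]$, of constant speed and of length at most $K$. Let $\zeta$ be constant on $[s_1,\tau]$, and put $\chi(s)=X(s,s_0,\zeta(s))$. Define $y=\hat x$ on $[0,s_0]$ and $y(s)=s\chi(s)$ on $[s_0,\tau]$. This arc is admissible, and $y(\tau)=\hat x(\tau)$. Since $\dot y=\chi+s\dot\chi$ on $[s_0,\tau]$, we have
$$
|\dot y-b|\leq K\;\mbox{ on }[0,s_1],\;\;\;\;\;|\dot y-b|\leq2\eta\left(1+\log\frac\tau s\right)\;\mbox{ on }[s_1,\tau].
$$
As $s_1\leq2\eta^2\tau$, comparison with $y$ gives (\ref{exc}).

Next we make this estimate pointwise. Put $x_b(s)=\hat x(s)-sb$ and $R=2K_2\eta\tau$. By (\ref{exc}), $|x_b|\leq R/2$ on $[0,\tau]$. Assume that $\omega\geq2K_1\log(4K_2)$, so that $R\leq\tau/2$. Set
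$$
\lambda=\frac{K_1+2}\tau,\;\;\;\;m=\frac{3R}\tau,\;\;\;\;h=\frac1{10\lambda},\;\;\;\;J=[\tau-h,\tau].
$$
On $J$ the arc $x_b$ is a minimizer for the Lagrangian $|u|^2$ and the constraint set
$$
C_b=\{(s,x)\mid s>0,\;(s,b+x/s)\in\tilde C\}.
$$
Let $\tilde v$ be the $(K_1/\tau,\eta/\tau)$-frame for $\tilde C$ at $\tau$. The substitution $x=s(\xi-b)$ transforms it into
$$
v(s,x)=\frac xs+s\,\tilde v\left(s,b+\frac xs\right),\;\;\;\;(s,x)\in J\times RB_n.
$$
Since $s\geq\tau/2$ and $\eta\leq R/\tau$, we have $|v|\leq m$. The Lipschitz constant of $v$ in $x$ is at most $\lambda$, and that in $s$ is at most $(5+3K_1)R/\tau^2\leq\lambda m$. The flow preserves $C_b$, and (F2) holds with $u'=u$. Thus $v$ is a $(\lambda,m)$-frame. Moreover $mh<R/2$.

By (\ref{exc}) the mean cost of $x_b$ over $J$ satisfies $\bar L\leq K\eta^2$. Apply Lemma \ref{lem1} to $x_b$ with $\Lambda(r)=r^2$ and $M=\sqrt{\bar L}+m\leq K\eta$. We get $|\hat u-b|\leq172M$ almost everywhere on $J$. Also $|\xi(s)-b|=|x_b(s)|/s\leq K\eta$ on $J$. Hence $|\hat u-\xi|\leq K\eta$ almost everywhere on $J$.

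We have $|\omega_S-\omega|\leq1$ on $J$, and the interiors of these intervals cover the set of $s\in(0,T)$ with $\omega_S(s)>2K_1\log(4K_2)$. This proves (\ref{sec}) on that set. For the remaining $s$ it follows from $|\hat u-\xi|\leq2$, after increasing $K$. $\qed$

\vspace{5mm}

Fix $K$ as in Lemma \ref{lem6}, and let $\omega_0>0$. The set $\{s\in(0,T)\mid\omega_S(s)>\omega_0\}$ consists of at most $K$ open intervals, which we call {\em good}. One of them begins at $0$. The integral of $e^{-\omega_S(s)/K}/s$ over a good interval is at most $2Ke^{-\omega_0/K}$. Since $\dot\xi=(\hat u-\xi)/s$, it follows from (\ref{sec}) that the essential oscillation of $\hat u$ on a good interval is at most
\begin{equation}
\label{osc}
4K^2e^{-\omega_0/K}.
\end{equation}

By translation and reversal of time, this applies on both sides of every point of $I=[t_-,t_+]$. Letting $\omega_0\rightarrow\infty$, we see that $\hat u$ has essential one-sided limits everywhere. On $[t_-,t_+)$ replace $\hat u$ by its essential right limit. This changes it only on a null set. The new function is right-continuous, has left limits, and satisfies the bound (\ref{osc}) without exceptional sets.

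Take $\omega_0=K\log(8K^2/\varepsilon)$, so that (\ref{osc}) equals $\varepsilon/2$. Let $t_1<\dots<t_r$ be points of $[t_-,t_+)$ such that
\begin{equation}
\label{chain}
|\hat u(t_{i+1})-\hat u(t_i)|\geq\varepsilon,\;\;\;\;i=1,\dots,r-1.
\end{equation}
Place the origin at $t_j$. A good interval on either side contains at most one of the points $t_i$, since otherwise it would contain two consecutive ones. For all other $i\neq j$, the number $\log|t_i-t_j|$ lies in one of at most $2K$ intervals of length $2\omega_0$. Hence, for every $j$, the integers $\lfloor\log_2|t_i-t_j|\rfloor$, $i\neq j$, take at most $\nu$ values, where $\nu\leq K_3\log(2/\varepsilon)$.

A finite subset of $\R$ with this property has at most $4^\nu$ points. This is clear for $\nu=0$. If the set has diameter $\Delta>0$, divide it into four parts of diameter at most $\Delta/4$. Each point is at distance at least $\Delta/2$ from some point of the set, and the corresponding integer does not occur for distances inside a part. So every part has the property with $\nu-1$ in place of $\nu$, and induction applies. Thus $r\leq(2/\varepsilon)^{2K_3}$.

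Finally, put $t_1=t_-$ and
$$
t_{i+1}=\inf\{t\in(t_i,t_+)\mid|\hat u(t)-\hat u(t_i)|>\varepsilon\},
$$
as long as this set is nonempty. By right-continuity $t_{i+1}>t_i$ and (\ref{chain}) holds. Hence the process stops at some $r\leq(2/\varepsilon)^{2K_3}$. Put $t_{r+1}=t_+$. The function equal to $\hat u(t_i)$ on $[t_i,t_{i+1})$ is the required step function. $\qed$

\end{document}
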